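# A SHORT PROOF OF TAGAWA'S MULTIPLIER RULE FOR CONTINUOUS EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] studied the minimization of $f(x)$ under the constraints $x\in A$, $g(x)\in B$ and $h(x)=0$. Here $A$ is a subset of a Banach space, $B$ is a closed convex cone with interior points in a second Banach space, and $h$ has values in $R^m$. His main result, Theorem 3.1 of [1], is a multiplier rule. It assumes a local convexity property of $A$, directional differentiability of $f$, $g$, $h$ at the optimal point alone, and continuous differentials that are respectively convex, $B$-convex and linear. The purpose of this paper is to give a short proof of that rule.

The usual proofs of such rules solve the equation $h=0$ near the optimal point. We solve a variational inequality instead, which needs no regularity condition and no estimate. The direction in which its solutions violate the constraint $h=0$ then converges, along a subsequence, to the direction of the multiplier of $h$. One separation supplies the other multipliers.

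One hypothesis needs comment. The proof in [1] uses the continuity of $h$ near the optimal point when it applies Brouwer's theorem, but the printed statement does not list this hypothesis, and without it the statement is false. We make it explicit, in a weak form, as condition (c) below. The other hypotheses and all the conclusions are those of [1].

Section 2 contains the definitions and one classical lemma. In Section 3 we prove the theorem and compare the proof with earlier ones. In Section 4 we show by examples that (c) cannot be dropped, and that the theorem itself implies forms of the two classical results used in its proof.

## § 2. Preliminaries.

Throughout, $X$ and $Y$ are real normed spaces; their completeness, assumed in [1], plays no part. The set $B\subset Y$ is a closed convex cone with vertex at the origin and non-empty interior. Thus $B+B\subset B$, $B+\operatorname{int}B\subset\operatorname{int}B$, and $\operatorname{int}B$ is convex and dense in $B$. The Euclidean inner product and norm of $R^m$, $m\ge 1$, are written $u\cdot v$ and $|u|$. A *polytope* is the convex hull of a non-empty finite set.

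For most of its terminology [1] refers to the earlier paper [2], which we have not consulted. We state the definitions in the form in which [1] uses them.

DEFINITION 2.1. A mapping $\varphi$ of $X$ into a normed space is *differentiable at $\bar x$ in the sense of Neustadt*, with differential $\varphi_{\bar x}$, if

$$\frac{\varphi(\bar x+t_nx_n)-\varphi(\bar x)}{t_n}\longrightarrow\varphi_{\bar x}(x)\qquad\text{whenever } t_n\to0+,\ x_n\to x. \tag{2.1}$$

It follows that $\varphi_{\bar x}(\lambda x)=\lambda\varphi_{\bar x}(x)$ for all $\lambda\ge0$.

DEFINITION 2.2. A mapping $\psi:X\to Y$ is *$B$-convex* if

$$\psi(\theta x+(1-\theta)x')\in\theta\psi(x)+(1-\theta)\psi(x')+B\qquad\text{for all } x,x'\in X,\ 0\le\theta\le1 .$$

DEFINITION 2.3. A set $A\subset X$ is *locally relatively convex with respect to $S$ at $\bar x\in A\cap S$* if $\operatorname{co}(A\cap N)\cap S=A\cap N\cap S$ for some convex neighborhood $N$ of $\bar x$.

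DEFINITION 2.4. The *local closed convex cone* of $A$ at $\bar x\in A$ is

$$P(A,\bar x)=\bigcap_N\operatorname{cl}\{\lambda(w-\bar x)\mid\lambda>0,\ w\in\operatorname{co}(A\cap N)\}, \tag{2.2}$$

where $N$ runs over the neighborhoods of $\bar x$.

We shall use only the inclusion "$\subset$" in (2.2). It is also immediate from the description of $P(A,\bar x)$ by sequences that is recalled in the proof of Theorem 3.1 of [1].

We quote two classical theorems (see [3, Chapter V]), and use each of them once.

*Brouwer's theorem.* A continuous mapping of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.

*The separation theorem.* If a non-empty open convex subset $E$ of a real normed space does not contain the origin, then some non-zero continuous linear functional is non-negative on $E$.

The following lemma is the variational inequality of Hartman and Stampacchia [4]. We include its standard proof (see [5, Chapter I]).

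LEMMA 2.1. *Let $Q\subset X$ be a polytope, $T:X\to R^m$ a linear mapping and $v:Q\to R^m$ a continuous mapping. Then some $z\in Q$ satisfies*

$$v(z)\cdot T(x-z)\ge0\qquad\text{for all } x\in Q.$$

PROOF. Give the finite-dimensional span $V$ of $Q$ an inner product, and let $T^*:R^m\to V$ be the adjoint of $T|_V$. The nearest-point projection $\pi:V\to Q$ is continuous and satisfies $\langle y-\pi(y),\,x-\pi(y)\rangle\le0$ for $y\in V$, $x\in Q$. By Brouwer's theorem there is $z\in Q$ with $z=\pi(z-T^*v(z))$. Taking $y=z-T^*v(z)$ gives $\langle T^*v(z),\,x-z\rangle\ge0$. Q. E. D.

## § 3. The multiplier rule.

Given $A\subset X$ and mappings $f:X\to R$, $g:X\to Y$, $h:X\to R^m$, we consider the problem

$$(\bar P)\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in A,\quad g(x)\in B,\quad h(x)=0 .$$

Write $G=\{x\mid g(x)\in B\}$ and $H=\{x\mid h(x)=0\}$.

THEOREM 3.1. *Suppose that $\bar x$ solves $(\bar P)$ and that the following conditions hold.*

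(a) *$A$ is locally relatively convex with respect to $G\cap H$ at $\bar x$.*

(b) *$f$, $g$, $h$ have continuous differentials at $\bar x$ in the sense of Neustadt; $f_{\bar x}$ is convex, $g_{\bar x}$ is $B$-convex and $h_{\bar x}$ is linear.*

(c) *For some neighborhood $N'$ of $\bar x$, the restriction of $h$ to each polytope spanned by points of $A\cap N'$ is continuous. (This holds if $h$ is continuous near $\bar x$.)*

*Then there is a non-zero triple $(\bar\eta,\bar y^*,\bar\alpha)\in R\times Y^*\times R^m$ for which*

$$\bar\eta\ge0, \tag{3.1}$$

$$\bar y^*(y)\le0\qquad\text{for all } y\in B, \tag{3.2}$$

$$\bar y^*(g(\bar x))=0, \tag{3.3}$$

$$g(\bar x)\in B,\qquad h(\bar x)=0, \tag{3.4}$$

$$\bar\eta f_{\bar x}(x)+\bar y^*(g_{\bar x}(x))+\bar\alpha\cdot h_{\bar x}(x)\ge0\qquad\text{for all } x\in P(A,\bar x). \tag{3.5}$$

PROOF. Condition (3.4) holds because $\bar x$ is feasible. Let $N$ be the intersection of the neighborhoods given by (a) and (c), and put $C=\operatorname{co}(A\cap N)$. By (a) we have $C\cap G\cap H\subset A$, so the optimality of $\bar x$ shows that

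$$w\in C,\quad f(w)<f(\bar x),\quad g(w)\in B\quad\Longrightarrow\quad h(w)\ne0 . \tag{3.6}$$

By (b), the set

$$M=\{x\in C-\bar x\mid f_{\bar x}(x)<0,\ \ g(\bar x)+g_{\bar x}(x)\in\operatorname{int}B\}$$

is convex. We first find a unit vector $\alpha\in R^m$ such that

$$\alpha\cdot h_{\bar x}(x)\ge0\qquad\text{for all } x\in M. \tag{3.7}$$

If $M$ is empty, any unit vector will do. Otherwise, each $x\in M$ confines $\alpha$ to a closed subset of the compact unit sphere. It is therefore enough to satisfy the inequality for finitely many $x$ at a time, and we shall satisfy it on an arbitrary polytope $Q\subset M$.

For $n=1,2,\dots$ the polytope $\bar x+Q/n$ lies in $C$, hence in the convex hull of finitely many points of $A\cap N$. By (c), Lemma 2.1 applies to $v(z)=h(\bar x+z/n)$ and $T=h_{\bar x}$. It gives $z_n\in Q$ such that, with $w_n=\bar x+z_n/n\in C$,

$$h(w_n)\cdot h_{\bar x}(x-z_n)\ge0\qquad\text{for all } x\in Q. \tag{3.8}$$

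Let $n$ run through a subsequence along which $z_n\to z\in Q$. Since $z\in M$, (2.1) gives

$$\begin{aligned}
n\,(f(w_n)-f(\bar x))&\longrightarrow f_{\bar x}(z)<0,\\
n\,g(w_n)-(n-1)\,g(\bar x)&\longrightarrow g(\bar x)+g_{\bar x}(z)\in\operatorname{int}B,\\
n\,h(w_n)&\longrightarrow h_{\bar x}(z).
\end{aligned}$$

For large $n$ we thus have $f(w_n)<f(\bar x)$ and $n\,g(w_n)\in(n-1)g(\bar x)+B\subset B$, so that $h(w_n)\neq0$ by (3.6). Along a further subsequence, $\alpha_n=h(w_n)/|h(w_n)|$ converges to a unit vector $\alpha$. Dividing (3.8) by $|h(w_n)|$ and passing to the limit, we obtain for every $x\in Q$

$$\alpha\cdot h_{\bar x}(x)\ \ge\ \alpha\cdot h_{\bar x}(z)\ =\ \lim\,\alpha_n\cdot n\,h(w_n)\ =\ \lim\,n\,|h(w_n)|\ \ge\ 0 .$$

This establishes the existence of $\alpha$ in (3.7).

Now let $E\subset R\times Y\times R$ be the set of all points

$$\bigl(f_{\bar x}(x)+r,\ \ g(\bar x)+g_{\bar x}(x)-b,\ \ \alpha\cdot h_{\bar x}(x)+s\bigr),\qquad x\in C-\bar x,\quad r,s>0,\quad b\in\operatorname{int}B .$$

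This set is non-empty and open, and it is convex by (b). It does not contain the origin, for otherwise some $x\in M$ would have $\alpha\cdot h_{\bar x}(x)<0$. The separation theorem gives a non-zero triple $(\bar\eta,\bar y^*,\rho)\in R\times Y^*\times R$ such that

$$\bar\eta\,(f_{\bar x}(x)+r)+\bar y^*\bigl(g(\bar x)+g_{\bar x}(x)-b\bigr)+\rho\,(\alpha\cdot h_{\bar x}(x)+s)\ge0 \tag{3.9}$$

for these $x,r,s,b$. By continuity, (3.9) holds for all $x\in C-\bar x$, $r,s\ge0$ and $b\in B$. Put $\bar\alpha=\rho\alpha$. Since $|\alpha|=1$, the triple $(\bar\eta,\bar y^*,\bar\alpha)$ is non-zero.

For $x=0$ and $s=0$, (3.9) reads $\bar\eta r+\bar y^*(g(\bar x)-b)\ge0$. The choice $r=1$, $b=g(\bar x)$ gives (3.1). The choice $r=0$, $b=g(\bar x)+y$ with $y\in B$ gives (3.2). The choice $r=0$, $b=0$ gives $\bar y^*(g(\bar x))\ge0$, which with (3.2) yields (3.3).

Finally, (3.9) with $r=s=0$ and $b=0$, together with (3.3), gives the inequality in (3.5) for all $x\in C-\bar x$. Its left side is continuous and positively homogeneous in $x$. It therefore holds on the closed cone generated by $C-\bar x$, and this cone contains $P(A,\bar x)$ by (2.2). Q. E. D.

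The set $M$ and the final separation are adapted from [1], whose argument is in the tradition of Neustadt [6]. We take $M$ inside $C-\bar x$ and pass to $P(A,\bar x)$ only in the last line. This removes the multiply indexed approximations of [1] and all its lemmas on local cones.

The main difference, however, lies in the proof of (3.7). In [1] one supposes that the origin is interior to $h_{\bar x}(M)$ and surrounds it by a simplex. One proves that the difference quotients converge uniformly, deduces that a certain mapping sends the simplex into itself, and obtains a zero of $h$ that contradicts optimality. An additional separation, with a degenerate case, then produces $\alpha$.

Later proofs of related rules, for finitely many scalar constraints and linear differentials, also solve $h=0$. Halkin [7] and Blot [8] use an implicit function theorem derived from Brouwer's theorem. The most direct earlier proof known to us is that of Michel [9], which Yilmaz [10] extended to normed spaces. It chooses $2m$ vectors from an interior point assumption, estimates the remainders uniformly on their convex hull, and uses the estimate to construct a self-mapping of that hull. The proof above needs none of these steps. The polytope $Q$ is arbitrary, the projection makes the self-mapping automatic, and differentiability is used only through its definition, along a single sequence.

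The idea of obtaining a multiplier as a limit of normalized constraint violations comes from the penalty proof of McShane [11], which assumes continuously differentiable data. If $h$ had a derivative $h'$ near $\bar x$, a minimizer $z_n$ of $|h(\bar x+z/n)|^2$ on $Q$ would satisfy $h(w_n)\cdot h'(w_n)(x-z_n)\ge0$. Inequality (3.8) is this condition with the derivative frozen at $\bar x$. It no longer comes from a minimization, but Lemma 2.1 still solves it. We have not met this step in the literature. The Hartman–Stampacchia theorem is applied in [12] to a different question, the solvability of the Lagrange equations under one linear constraint. The compactness argument that reduces (3.7) to finitely many vectors is familiar from proofs of the maximum principle.

## § 4. Some examples.

Our first example explains the role of condition (c). That such a condition is needed in multiplier rules is known; see Fernández [13].

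EXAMPLE 4.1. Let $\sigma$ be any mapping of the closed unit ball of $R^m$ into the unit sphere that fixes every point of the sphere. Take $X=A=R\times R^m$, $Y=R$, $B=[0,\infty)$, $g\equiv1$, $f(s,u)=s$ and

$$h(s,u)=\begin{cases}u&\text{if } |u|\ge s^2,\\ s^2\sigma(u/s^2)&\text{if } |u|<s^2.\end{cases}$$

Since $|h(s,u)|=\max\{|u|,s^2\}$, the origin is the only feasible point and so solves $(\bar P)$. Since $|h(s,u)-u|\le2s^2$, the differential of $h$ at the origin is $(s,u)\mapsto u$. Thus (a) and (b) hold, and $P(A,0)=X$. But (3.3) forces $\bar y^*=0$. Then (3.5) says that $\bar\eta s+\bar\alpha\cdot u\ge0$ for all $(s,u)$, which forces $\bar\eta=0$ and $\bar\alpha=0$. The conclusion of Theorem 3.1 therefore fails.

Discontinuous mappings $\sigma$ exist: put $\sigma(u)=u/|u|$ for $u\ne0$ and let $\sigma(0)$ be any unit vector. Hence *Theorem 3.1 is false without* (c).

If $\sigma$ were continuous, then $h$ would be continuous too. Indeed, the two formulas agree where $|u|=s^2>0$, and the bound $|h(s,u)-u|\le2s^2$ gives continuity where $s=0$. Condition (c) would then hold, contradicting the theorem. Hence *Theorem 3.1 implies that the ball has no continuous retraction onto its boundary*, a well-known equivalent of Brouwer's theorem.

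EXAMPLE 4.2. Let $B\ne Y$ and $e\in\operatorname{int}B$. Then $-e\notin B$, since otherwise $0\in\operatorname{int}B$. Take $X=A=R^2$, $f(s,u)=s$, $g(s,u)=se$ and $h(s,u)=u$. The origin solves $(\bar P)$, and (a), (b), (c) hold. Condition (3.5) gives $\bar\alpha=0$ and $\bar y^*(e)=-\bar\eta$, so $\bar y^*\ne0$. By (3.2), $\bar y^*$ supports $B$ at its vertex. Hence *Theorem 3.1 implies the separation theorem for the open cone $\operatorname{int}B$*.

Every proof of Theorem 3.1 therefore yields forms of both results quoted in Section 2.

Condition (c) costs nothing in the two applications treated in [1], minimum-variance estimation and linear optimal control, because there $h$ is continuous and affine. The necessity part of Theorem 3.3 of [1], in which $\bar\eta=1$ under a regularity assumption, is deduced there from the statement of Theorem 3.1 alone, and so it also holds under (c).
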